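# EXTENDED LEAST SQUARES IS MINIMAX AMONG ADDITIVE OBJECTIVES THAT ASSUME ONLY A MEAN AND A VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton method of Bell and Schumitzky fits a mean and a variance by descent on the extended least-squares objective. This objective can be inefficient when the errors are not normal. We compare it with all smooth objectives that are sums over the observations and are Fisher consistent, with a nondegenerate minimum, whenever the first two moments are modeled correctly. The design is replicated, and the standardized errors share a law with skewness $\gamma$ and finite kurtosis $\kappa>1+\gamma^2$. In the worst case over models and parameter values, the best such objective exceeds the semiparametric variance bound by the factor $(\kappa+1)^2/[8(\kappa-1-\gamma^2)]$, even if it is tailored to the model and to the error law. Extended least squares attains this factor. For $\gamma=0$ we also find the exact minimax factor relative to iteratively reweighted least squares. Every model has an objective that is nowhere worse than reweighting if and only if $\gamma=0$ and $\kappa\le5$.

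**Key words.** Extended least squares, iteratively reweighted least squares, efficiency gap, minimax lower bound

**AMS subject classifications.** 62F12, 62C20, 65K05

## 1. Introduction

**1.1. Background.** Bell and Schumitzky [1] estimate mean parameters $x$ and variance parameters $u$ by minimizing the extended least-squares (ELS) objective

$$L_N(x,u)=\frac12\sum_j\left\{\log V_j(S_j(x),u)+\frac{(y_j-S_j(x))^2}{V_j(S_j(x),u)}\right\}.$$

Their convergence theorem rests on a line search for this function. The usual alternative is iteratively reweighted, or generalized, least squares (GLS) [5]. It solves the weighted normal equations for $x$ together with $\partial_uL_N=0$. These equations are not in general a gradient, and the iteration can cycle [1, Counter Example 2.3].

The ELS objective has a statistical cost. Its gradient in $x$ contains a term that is quadratic in the residuals [1, Remark 3.1], and this term is noisy for long-tailed errors. The line search in [1] applies to any smooth objective, so one may hope to keep the convergence theorem and lower the cost by changing the objective. We determine how much can be gained in the worst case, in the following setting.

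**Assumption 1.1.** A *model* consists of open sets $X\subseteq\mathbf R^n$, $U\subseteq\mathbf R^m$, $T\subseteq\mathbf R$ and $C^2$ functions $S_j:X\to T$, $V_j:T\times U\to\mathbf R$ for $j=1,\dots,p$. For $\theta=(x,u)$, put $s_j=S_j(x)$ and $v_j=\sigma_j^2=V_j(s_j,u)$. At every $\theta$ we require that $v_j>0$, that the matrix $(\partial_xs_j)$ has rank $n$, and that $(\partial_uv_j)$ has rank $m$.

Each design point $j$ is observed $N/p$ times, and $N\to\infty$. The observations are independent and distributed as $s_j+\sigma_j\varepsilon$, where

$$E[\varepsilon]=0,\quad E[\varepsilon^2]=1,\quad E[\varepsilon^3]=\gamma,\quad E[\varepsilon^4]=\kappa,\quad 1+\gamma^2<\kappa<\infty .$$

**Definition 1.2.** An *additive objective* is the sum, over the observations, of terms $\rho_j(y,\theta)$ that are $C^2$ in $\theta$. It is *valid* if the following holds at every $\theta$. Whenever $y_1,\dots,y_p$ have finitely supported laws with means $s_j(\theta)$ and variances $v_j(\theta)$, the function $\sum_jE[\rho_j(y_j,\cdot)]$ has zero gradient and positive definite Hessian at $\theta$.

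**Remark 1.1.** Validity is the local form of consistency when, as in [1], only two moments are modeled. The $\rho_j$ may be chosen with knowledge of the entire model and of the law of $\varepsilon$. They may not depend on the true parameter or on the other observations. The estimate is the local minimizer near the true parameter, so we do not impose the smoothness of the global minimizer $\widehat u_N(x)$ that is assumed in [1].

**1.2. Results.** Let $\Gamma$, $\Gamma_E$ and $\Gamma_G$ be the asymptotic covariances for a valid objective, for ELS and for GLS. Let $\Gamma_*$ be the semiparametric bound for the two moment conditions [3], which optimal quadratic estimating equations attain [4]. Write $[\Gamma:\Gamma']$ for the least $R\le\infty$ such that $\Gamma(\theta)\le R\,\Gamma'(\theta)$ for all $\theta$. We prove that, for each error law in Assumption 1.1,

$$\sup_{\text{models}}\ \inf_{\text{valid }\rho}\,[\Gamma:\Gamma_*]=\sup_{\text{models}}[\Gamma_E:\Gamma_*]=R_*:=\frac{(\kappa+1)^2}{8(\kappa-1-\gamma^2)}.\tag{1.1}$$

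If $\gamma=0$, then also

$$\sup_{\text{models}}\ \inf_{\text{valid }\rho}\,[\Gamma:\Gamma_G]=\sup_{\text{models}}[\Gamma_E:\Gamma_G]=\begin{cases}1,&\kappa\le5,\\[2pt] \dfrac{(\kappa-1)^2}{8(\kappa-3)},&\kappa>5.\end{cases}\tag{1.2}$$

If $\gamma\ne0$, the left side of (1.2) exceeds one, but we do not determine its value.

The lower bounds use specially constructed models with $n=m=2$ (Theorem 4.2). If $\gamma=0$ and the same loss function must serve every design, they already hold for a straight-line mean and the familiar variance $u_1+u_2s^2$ (Theorem 4.3).

**1.3. Earlier work.** The upper bounds for ELS are essentially classical. The first is the Kantorovich bound for least squares [13], and comparisons of ELS with GLS can be found in [2]. The form of a valid objective (Lemma 3.1) is a version of the characterizations in [7, 8, 11]. Li and McCullagh [10] construct estimating functions that are gradients when the quasi-score is not.

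The closest work is that of Dimitriadis, Fissler and Ziegel [6]. They establish an efficiency gap between objectives and estimating equations for several quantiles, and for a quantile together with expected shortfall. In their framework the loss may be built from the true conditional moments, and then a mean and a variance show no gap (see Section 2.2). Two-stage methods such as [9, 12] exploit this by using a preliminary estimate.

Our contribution is the lower bounds. They show that a gap does appear when one objective has to serve all parameter values, and they give its exact worst-case size. We know of no earlier result of this kind for mean and variance models.

**1.4. Notation.**

| Symbol | Meaning |
|---|---|
| $f^{(1)}$ | Jacobian of $f$ |
| $K$ | $(\kappa-1)/2$ |
| $e_j$ | $(\varepsilon_j,\ (\varepsilon_j^2-1)/\sqrt2)^T$, where $\varepsilon_j=(y_j-s_j)/\sigma_j$ |
| $\Sigma$ | Covariance of $e_j$: $\Sigma_{11}=1$, $\Sigma_{12}=\gamma/\sqrt2$, $\Sigma_{22}=K$ |
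| $\lambda_-,\lambda_+$ | Eigenvalues of $\Sigma$, with $0<\lambda_-\le1\le\lambda_+$ |
| $Z_j$ | Matrix with the two rows $s_j^{(1)}/\sigma_j$ and $v_j^{(1)}/(\sqrt2v_j)$ |
| $Y_j,\ \mu_j$ | $(y_j,y_j^2)^T$ and its mean $(s_j,s_j^2+v_j)^T$ |
| $D_j$ | Matrix with the rows $(\sigma_j,0)$ and $(2s_j\sigma_j,\sqrt2v_j)$ |
| $e,Z,Y,\mu$ | The blocks above, stacked over $j$ |
| $D,\ Q_p$ | Block diagonal matrices with blocks $D_j$, or with $p$ copies of $Q$ |
| $\lvert d\rvert,\ \lVert d\rVert$ | Euclidean norm, and the norm $(\sum_jd_j^T\Sigma^{-1}d_j)^{1/2}$ |

With this notation,

$$Y-\mu=De,\qquad \mu^{(1)}=DZ,\qquad \Gamma_*=(Z^T\Sigma_p^{-1}Z)^{-1},\qquad R_*=\frac{(\operatorname{tr}\Sigma)^2}{4\det\Sigma}.$$

## 2. Examples

**2.1. Some error laws.** Our lower bound relative to GLS is

$$R_G=\max\left\{1,\ \sup_{1<\nu<\lambda_+}\nu\left(1-\frac{(\nu-1)^2}{\gamma^2+(K-1)(\nu-1)}\right)\right\},\tag{2.1}$$

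where an empty supremum is ignored. If $\gamma=0$, the function of $\nu$ is $\nu(K-\nu)/(K-1)$, and $R_G$ equals the right side of (1.2). If $\gamma\ne0$, then $\lambda_+>1$ and the function is $\nu-O((\nu-1)^2)$, so $R_G>1$.

| Error law | $\gamma$ | $\kappa$ | $R_*$ | $R_G$ |
|---|---|---|---|---|
| normal | 0 | 3 | 1 | 1 |
| Laplace | 0 | 6 | 49/40 | 25/24 |
| Student $t_5$ | 0 | 9 | 25/16 | 4/3 |
| exponential | 2 | 9 | 25/8 | ≈ 1.84 |
| $0.99\,\mathcal N(0,1)+0.01\,\mathcal N(0,10^2)$ | 0 | ≈ 76.5 | ≈ 9.9 | ≈ 9.7 |

**2.2. Two cases with no gap.** Fix $\theta_0$, and let $W_j$ be the inverse covariance of $Y_j$ at $\theta_0$. The objective with

$$\rho_j=\tfrac12(Y_j-\mu_j(\theta))^TW_j(Y_j-\mu_j(\theta))$$

is valid, and Lemma 3.1 gives $\Gamma(\theta_0)=\Gamma_*(\theta_0)$. Hence the parameter value in a lower bound must depend on the objective.

Next, suppose that there is no variance parameter and that each $V_j$ is positive on an interval $T$. The $j$-th term of the optimal estimating function $Z^T\Sigma_p^{-1}e$ is then $\nabla s_j$ times a function of $(y_j,s_j)$. Integrating in $s_j$, as in quasi-likelihood, gives a valid objective with $\Gamma=\Gamma_*$ everywhere. Hence a lower bound must use unknown variance parameters.

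**2.3. Additive plus proportional error.** Let $\gamma=0$, $n=1$, and $V_j(s,u)=u_1+u_2s^2$ with $u\in(0,\infty)^2$. A *symmetric design* consists of one or more pairs of points with means $b_i\pm d_ix$, where $d_i\neq0$. It also contains two points with the constant means $0$ and $1$, which ensure the rank condition.

At $x=0$, the $x$-column of $Z$ has blocks $\pm d_iz(b_i)$, where

$$z(s)=\left(1/\sigma,\ \sqrt2\,u_2s/\sigma^2\right)^T,\qquad \sigma^2=u_1+u_2s^2 .$$

The $u$-columns agree on the two members of each pair, so cross terms between $x$ and $u$ cancel. Let $\omega$ be the measure with mass $2d_i^2$ at $b_i$. The benchmark variance for $x$ is $1/\int z^TQz\,d\omega$, with $Q=\Sigma^{-1}$ for $\Gamma_*$ and $Q=\operatorname{diag}(1,0)$ for $\Gamma_G$. The ELS variance is $\int z^T\Sigma z\,d\omega\big/(\int|z|^2d\omega)^2$.

For $u_1=1$,

$$\int_{-\infty}^{\infty}zz^T\,ds=\frac{\pi}{\sqrt{u_2}}\operatorname{diag}(1,u_2).$$

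Thus, for fine uniform designs on long intervals, the ratio of the ELS variance to the benchmark approaches

$$\frac{(1+Ku_2)(1+Q_{22}u_2)}{(1+u_2)^2}.\tag{2.2}$$

For the first benchmark, this equals $R_*$ at $u_2=1$. For the second, when $K>2$, it equals $R_G$ at $u_2=(K-2)/K$.

## 3. Objectives

**LEMMA 3.1.** *Suppose that Assumption 1.1 holds and the objective is valid. There is a $C^2$ map $\eta:X\times U\to\mathbf R^{2p}$ such that*

$$\sum_j\nabla\rho_j(y_j,\theta)=-\eta^{(1)}(\theta)^T(Y-\mu(\theta)).\tag{3.1}$$

*The matrix $H=\eta^{(1)T}\mu^{(1)}$ is symmetric and positive definite. The influence matrix $\Psi=H^{-1}\eta^{(1)T}D$ satisfies $\Psi Z=I$, and $\sqrt{N/p}\,(\widehat\theta-\theta)$ is asymptotically normal with mean zero and covariance $\Gamma=\Psi\Sigma_p\Psi^T$.*

*Proof.* Fix $\theta$ and $j$. By validity, $\nabla\rho_j(\cdot,\theta)$ has the same expectation under all finitely supported laws with mean $s_j$ and variance $v_j$.

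Given four distinct points, some such law charges all four. To obtain it, give each point a small mass and restore the moments with a two-point law, which is possible because $v_j>0$. Adding a small multiple of the third divided difference on the four points preserves positivity, mass, mean and variance. Hence all third divided differences of $\nabla\rho_j(\cdot,\theta)$ vanish, and it is a polynomial of degree at most two.

Let $-\eta_j(\theta)$ be the coefficients of $y$ and $y^2$ in the quadratic that interpolates $\rho_j(\cdot,\theta)$ at $-1,0,1$. The two sides of (3.1) then differ by a term that does not involve the data. This term is zero because both sides have mean zero.

Differentiating (3.1) shows that $H$ is the expected Hessian. The identity $\Psi Z=I$ follows from $\mu^{(1)}=DZ$. By the implicit function theorem, $\widehat\theta$ is a $C^1$ function of the average of $Y$ over the replicates, with derivative $H^{-1}\eta^{(1)T}$ at $\mu(\theta)$. The central limit theorem completes the proof. $\square$

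For ELS, the left side of (3.1) is $-Z^Te$. Hence ELS is valid, with $\Psi_E=(Z^TZ)^{-1}Z^T$.

For GLS, write the mean rows of $Z$ as $(A,0)$ and the variance rows as $(B_x,B_u)$. Let $e',e''$ be the corresponding parts of $e$. Linearizing the GLS equations shows that $\Psi_Ge=(h_x,h_u)$ solves two successive least-squares problems:

$$h_x=A^+e',\qquad h_u=B_u^+(e''-B_xh_x),\tag{3.2}$$

where $A^+=(A^TA)^{-1}A^T$. Thus $\Psi_GZ=I$ and $\Gamma_G=\Psi_G\Sigma_p\Psi_G^T$.

The Gauss–Markov theorem gives $\Gamma\ge\Gamma_*$ and $\Gamma_G\ge\Gamma_*$. The Cauchy–Schwarz inequality gives

$$(c^T\Psi d)^2\le(c^T\Gamma c)\,\|d\|^2\qquad\text{for all }c,d.\tag{3.3}$$

**THEOREM 3.2.** *Under Assumption 1.1, $\Gamma_E\le R_*\Gamma_*$. If $\gamma=0$, then also $\Gamma_E\le R_G\Gamma_G$.*

*Proof.* For positive definite $H,M$ and real $t$, expanding $(H-tM)M^{-1}(H-tM)\ge0$ gives

$$HM^{-1}H\ge2tH-t^2M.$$

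Take $H=Z^TZ$, $M=Z^T\Sigma_pZ$ and $t=2/\operatorname{tr}\Sigma$. Since $2tI-t^2\Sigma=\Sigma^{-1}/R_*$, we obtain $\Gamma_E^{-1}\ge\Gamma_*^{-1}/R_*$.

Now let $\gamma=0$. Replace the coordinate $h_u$ by $h_u+B_u^+B_xh_x$, and put $B=(I-B_uB_u^+)B_x$. For both methods the new coordinate is $B_u^+e''$, and it is uncorrelated with $h_x$. It therefore suffices to compare the covariances of $h_x$.

For GLS this covariance is $(A^TA)^{-1}$. For ELS it is $H^{-1}MH^{-1}$, where now $H=A^TA+B^TB$ and $M=A^TA+KB^TB$. With $t=\min(1,2/K)$,

$$HM^{-1}H\ge(2t-t^2)A^TA+(2t-t^2K)B^TB\ge A^TA/R_G.\qquad\square$$

The next lemma states the property of objectives that general estimating equations lack. For a constant vector $\ell\in\mathbf R^{2p}$, put $\widehat\ell(\theta)=D(\theta)^{-1}\ell$. Its blocks are

$$\widehat\ell_j=\left(\frac{\ell_{j1}}{\sigma_j},\ \frac{\ell_{j2}-2s_j\ell_{j1}}{\sqrt2\,v_j}\right)^T.\tag{3.4}$$

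The vector $\Psi\widehat\ell$ is the first-order response of the estimate to a shift of the sample moments in the direction $\ell$.

**LEMMA 3.3.** *Consider a valid objective, a number $q_*$, and finitely many $C^1$ functions $q_i$ such that $\Omega=\{\theta:q_i(\theta)\ge q_*\text{ for all }i\}$ is nonempty and compact. Suppose that, for each $i$, $q_i^{(1)}\Psi\widehat\ell>0$ at every point of $\Omega$ where $q_i=q_*$. Then $\Psi\widehat\ell=0$ at some point of $\Omega$.*

*Proof.* The function $f=\ell^T\eta$ has gradient $H\Psi\widehat\ell$. Let $\theta$ maximize $f$ over $\Omega$, and let $F$ be the value of $\Psi\widehat\ell$ there. By hypothesis, $\theta+tF\in\Omega$ for small $t>0$. Hence $F^THF=f^{(1)}F\le0$, and so $F=0$. $\square$

## 4. Lower bounds

We build a model in which an accurate estimator responds to one fixed shift $\ell$ by moving around a circle. By Lemma 3.3, the minimizer of an objective must ignore this shift somewhere, and it loses information there. The first step is to find the best path for a single mean and variance.

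For a curve $(s(\varphi),\sigma(\varphi))$ with $\sigma>0$, define

$$z=\left(s'/\sigma,\ \sqrt2\,\sigma'/\sigma\right)^T,\qquad a=\left(1/\sigma,\ -\sqrt2\,s/\sigma^2\right)^T.\tag{4.1}$$

The vector $a$ is the block (3.4) for $\ell_j=(1,0)$. We treat two cases together.

- Case 1: $Q=\Sigma^{-1}$ and $1\le R<R_*$.
- Case 2: $Q=\operatorname{diag}(1,0)$ and $1\le R<R_G$.

**LEMMA 4.1.** *In either case there are a $C^\infty$ curve of period $2\pi$ and a number $\alpha>0$ such that*

$$\int_0^{2\pi}\left(z^TQz-R\,\|z-\alpha a\|^2\right)d\varphi>0.\tag{4.2}$$

*Proof.* Take $\nu\in(\lambda_-,\lambda_+)$ with $\nu\ne1$, and put

$$P=I-\Sigma/\nu,\qquad J=\begin{pmatrix}0&1/\sqrt2\\-\sqrt2&0\end{pmatrix},\qquad \zeta=(s,\sqrt2\sigma)^T.$$

Then $z=\zeta'/\sigma$ and $a=J\zeta/\sigma^2$.

The matrix $P^{-1}J$ has negative determinant, so it has real eigenvalues $\beta_+>0>\beta_-$. Its $(2,1)$ entry is $-\sqrt2P_{11}/\det P\neq0$. Hence the eigenvectors $\xi_\pm$ can be chosen with positive second components. Consider the curve

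$$\zeta=\exp(\beta_+t)\,\xi_++\exp(\beta_-t)\,\xi_-,\qquad t\in\mathbf R,$$

reparametrized by $d\varphi=\sigma\,dt$. Along it $a=Pz$, that is, $z-a=\Sigma z/\nu$.

On this curve $|\zeta|=O(\sigma)$ and $|z|+|a|=O(1/\sigma)$, and $\sigma$ grows exponentially as $t\to\pm\infty$. Thus $C=\int zz^Td\varphi$ is finite and nonzero. Moreover,

$$a^Tz=(s/\sigma^2)',\qquad a_1z_2=-\sqrt2\,(1/\sigma)',$$

and both $s/\sigma^2$ and $1/\sigma$ vanish at the two ends. Since $PC=\int az^Td\varphi$, we obtain $\operatorname{tr}(PC)=0$ and $(PC)_{12}=0$. Equivalently,

$$\operatorname{tr}(\Sigma C)=\nu\operatorname{tr}C,\qquad(\nu-1)C_{12}=\gamma C_{22}/\sqrt2.\tag{4.3}$$

It follows that

$$\frac{\int z^TQz\,d\varphi}{\int\|z-a\|^2d\varphi}=\frac{\nu^2\operatorname{tr}(QC)}{\operatorname{tr}(\Sigma C)}=\frac{\nu\operatorname{tr}(QC)}{\operatorname{tr}C}.\tag{4.4}$$

In Case 1, $Q=((\operatorname{tr}\Sigma)I-\Sigma)/\det\Sigma$, so (4.4) equals $\nu(\operatorname{tr}\Sigma-\nu)/\det\Sigma$. This tends to $R_*$ as $\nu\to(\lambda_-+\lambda_+)/2$.

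In Case 2, (4.3) gives

$$(\nu-1)^2\operatorname{tr}C=\left[\gamma^2+(K-1)(\nu-1)\right]C_{22},$$

so (4.4) is the function of $\nu$ in (2.1). In both cases we may fix $\nu$ so that (4.4) exceeds $R$.

For large $L$, the curve meets the line $\sigma=L$ at two points. Keep the arc between them and close it with the horizontal chord, traversed at unit speed. The chord has length $O(L)$, and $|z|+|a|=O(1/L)$ on it. It contributes $O(1/L)$ to each integral in (4.4), so the ratio still exceeds $R$ when $L$ is large.

Mollifications of this closed curve converge uniformly, and their derivatives converge in $L^2$. We may therefore take the curve to be smooth. If its period is $2\pi\alpha$, rescaling the period to $2\pi$ multiplies $z$ by $\alpha$ and gives (4.2). $\square$

**THEOREM 4.2.** *Fix an error law as in Assumption 1.1. In each statement below, the model has $X=U=\mathbf R^2$ and $C^\infty$ model functions, and $\Omega$ is a compact set of parameter values.*

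1. *For every $R<R_*$ there are a model and a set $\Omega$ such that no valid objective satisfies $\Gamma\le R\,\Gamma_*$ throughout $\Omega$.*

2. *For every $R<R_G$ and $\Lambda<\infty$ there are a model and a set $\Omega$ with the following property. If a valid objective satisfies $\Gamma\le\Lambda\Gamma_G$ throughout $\Omega$, then $c^T\Gamma c>R\,c^T\Gamma_Gc$ at some $\theta\in\Omega$, for some $c=(c_x,0)$.*

*In particular, with $\Lambda=R$, no valid objective for the second model satisfies $\Gamma\le R\,\Gamma_G$ throughout $\Omega$.*

*Proof.* If $R<1$, use the model $S_i=x_i$, $V_i=\exp(u_i)$, $i=1,2$. Here $Z$ is square, so every influence matrix equals $Z^{-1}$ and all the covariances agree.

We may therefore assume Case 1 for statement 1 and Case 2 for statement 2. In Case 1, put $\Lambda=R$. Since $\Gamma_*\le\Gamma_G$, in both cases we need only consider objectives with $\Gamma\le\Lambda\Gamma_G$ on $\Omega$.

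*The model.* Take the curve $(\tilde s,\tilde\sigma)$ and the number $\alpha$ from Lemma 4.1. We shall choose a large integer $k$, then a large $W\geq1$, and then a small $\delta\le1/(10W)$. Let $\vartheta$ denote the polar angle, and put $q(w)=1/(1+w^2/\delta^2)$. The $k+5$ design points and the blocks of $\ell$ are as follows.

| Design points | $S(x)$ | $V(s,u)$ | Block of $\ell$ |
|---|---|---|---|
| loop, $j=1,\dots,k$ | $\tilde s(\vartheta(x)+2\pi j/k)$ | $\tilde\sigma(\vartheta(u)+2\pi j/k)^2$ | $(\alpha,0)$ |
| anchor, $i=1,2$ | $x_i$ | $\exp(u_i)$ | $(0,0)$ |
| guard, $i=1,2$ | $x_i$ | $q(u_i-s)/\delta^2$ | $(0,\delta^{-2})$ |
| guard, $i=0$ | $q(x_1^2+x_2^2-1)/2$ | $s(1-s)$ | $(1/2,1/2)$ |

The loop formulas apply for $|x|,|u|\ge1/2$. They are extended smoothly to the rest of the plane, with positive variance. The anchors ensure identifiability and the rank conditions. The guards will confine the point given by Lemma 3.3 to a neighborhood of the circle $x=u$, $|x|=1$.

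Near this circle, use coordinates $(\tau,w_0,w_1,w_2)$ defined by

$$x=\sqrt{1+w_0}\,(\cos\tau,\sin\tau),\qquad u=x+(w_1,w_2).$$

Write $\partial_\tau,\partial_0,\partial_1,\partial_2$ for the coordinate vector fields. Put $q_i(\theta)=q(w_i)$ and

$$\Omega=\{|w_i|\le W\delta\text{ for all }i\}=\{q_i\ge1/(1+W^2)\text{ for all }i\}.$$

All estimates below are uniform on $\Omega$, and their constants do not depend on the objective. The constant in $O(1)$ depends only on $\Sigma$ and $R$. The constant in $O_k(1)$ may also depend on the curve, $\alpha$, $\Lambda$ and $k$, but not on $W$ or $\delta$. A term $o(1)$ tends to zero as $\delta\to0$ with $k$ and $W$ fixed.

Let the subscript $[i]$ denote the block of guard $i$. Direct differentiation and (3.4) give, for any $h=(h_x,h_u)$,

$$Z_{[0]}h=(q_0^{(1)}h)\,\widehat\ell_{[0]},\qquad \widehat\ell_{[0]}=\left(\frac1{2\sigma_0},\ \frac{1-q_0}{2\sqrt2\,\sigma_0^2}\right)^T,\qquad\sigma_0^2=\frac{q_0}2\left(1-\frac{q_0}2\right),\tag{4.5}$$

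$$Z_{[i]}h=(q_i^{(1)}h)\,\widehat\ell_{[i]}+\left(\frac{\delta\,h_{x,i}}{\sqrt{q_i}},\ 0\right)^T,\qquad\widehat\ell_{[i]}=\left(0,\ \frac1{\sqrt2\,q_i}\right)^T,\qquad i=1,2.\tag{4.6}$$

*Step 1: the large blocks of $\widehat\ell$ are nearly tangent to the model.* At a point of $\Omega$, define

$$g=\sum_{i:\,|w_i|\ge\delta}\frac{\partial_i}{q'(w_i)},\qquad b=\widehat\ell-Zg.$$

These vectors are used only pointwise. Each coefficient in $g$ is at most $\delta(1+W^2)^2/2$ in absolute value, so $g=o(1)$.

If $|w_i|\ge\delta$, then $q_i^{(1)}g=1$, and (4.5)–(4.6) give $b_{[i]}=o(1)$. If $|w_i|<\delta$, then $q_i^{(1)}g=0$ and $q_i>1/2$, so $|b_{[i]}|\le2+o(1)$. The anchor blocks of $b$ are $o(1)$. Its loop blocks are $\alpha\,a(\tau+2\pi j/k)+o(1)$. In particular, $\|b\|=O_k(1)$ once $\delta$ is small.

*Step 2: GLS estimates each $q_i$ accurately.* We claim that

$$q_i^{(1)}\Gamma_G\,q_i^{(1)T}=O_k(1)\,q_i,\qquad i=0,1,2.\tag{4.7}$$

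Let $e$ be any vector and $h=\Psi_Ge$. By (3.2), $|Ah_x|\le|e|$. The mean rows of the anchors then give $|h_x|=O(1)|e|$. The mean row of guard 0 gives

$$|q_0^{(1)}h|\le2\sigma_0|e|\le\sqrt{2q_0}\,|e|.$$

The vector $h_u$ minimizes the norm of the residual in the variance rows. The row of guard 0 does not involve $h_u$ and may be dropped. The trial value $h_u=h_x$ makes the fitted values of guards 1 and 2 zero, and the fitted values of the loop points and anchors $O_k(1)|e|$. The minimal residual is therefore $O_k(1)|e|$.

By (4.6), it follows that $|q_i^{(1)}h|=O_k(1)\,q_i|e|$ for $i=1,2$. Since $q_i\le1$, these bounds prove (4.7).

*Step 3: the objective ignores $\ell$ somewhere.* We have $\Psi\widehat\ell=g+\Psi b$. At a point where $|w_i|=W\delta$, we use (3.3), (4.7) and $\Gamma\le\Lambda\Gamma_G$ to obtain

$$q_i^{(1)}\Psi\widehat\ell\ \ge\ 1-\left(q_i^{(1)}\Gamma q_i^{(1)T}\right)^{1/2}\|b\|\ \ge\ 1-\frac{O_k(1)}{W}.$$

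Given $k$, choose $W$ so that the right side is positive. By Lemma 3.3, there is a point $\theta^*\in\Omega$ where $\Psi\widehat\ell=0$.

*Step 4: the loss at that point.* Put $h=\partial_\tau+g$ and $d=Zh-\widehat\ell=Z\partial_\tau-b$.

The loop blocks of $Zh$ are $z+o(1)$, and those of $d$ are $z-\alpha a+o(1)$, with $z$ and $a$ evaluated at $\tau+2\pi j/k$. The other five blocks of $d$ are $O(1)+o(1)$, by Step 1 and because $q_i^{(1)}\partial_\tau=0$. With $\iota=h^TZ^TQ_pZh$, it follows that

$$\iota-R\|d\|^2\ \ge\ \sum_{j=1}^k\left(z^TQz-R\|z-\alpha a\|^2\right)(\tau+2\pi j/k)-O(1)-o(1).$$

By (4.2), the sum divided by $k$ converges to a positive number, uniformly in $\tau$. Choose $k$ so that the sum exceeds the $O(1)$ term by at least one. Then choose $W$ as in Step 3, and finally take $\delta$ small. This gives $\iota>R\|d\|^2$ throughout $\Omega$.

At $\theta^*$ we have $\Psi d=h$. Let $c=Z^TQ_pZh$. By (3.3),

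$$\iota^2=(c^T\Psi d)^2\le(c^T\Gamma c)\,\|d\|^2,$$

and hence $c^T\Gamma c>R\,\iota$.

In Case 1, $c=\Gamma_*^{-1}h$, so $c^T\Gamma_*c=\iota$. In Case 2, $c=(A^TAh_x,0)$, so $c^T\Gamma_Gc=|Ah_x|^2=\iota$. This proves both statements. $\square$

**Remark 4.1.** Theorems 3.2 and 4.2 together give (1.1) and (1.2). By Section 2.1, $R_G=1$ exactly when $\gamma=0$ and $\kappa\le5$. In that case ELS is nowhere worse than GLS. For every other error law in Assumption 1.1, statement 2 with $R=\Lambda=1$ gives a model in which each valid objective is worse than GLS somewhere.

The guards are needed because the objective may be tailored to the design. If it may not be, the model of Section 2.3 suffices. The loss then occurs in the mean parameter, with no side condition.

**THEOREM 4.3.** *Let $\gamma=0$ and $V_j(s,u)=u_1+u_2s^2$ on $\mathbf R\times(0,\infty)^2$. Let $\rho(y,s,u)$ be $C^2$ in $(s,u)$. Suppose that the terms $\rho(y,S_j(x),u)$ form a valid objective for every choice of affine functions $S_j:\mathbf R\to\mathbf R$ that satisfies Assumption 1.1.*

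*Then, for every $R<R_*$, there are a symmetric design and a value $u$ such that $\Gamma_{xx}>R\,(\Gamma_*)_{xx}$ at $(0,u)$. The same holds with $R_G,\Gamma_G$ in place of $R_*,\Gamma_*$.*

*Proof.* If $R<1$, take a single pair with $b_1=0$. The two benchmarks then agree, and $\Gamma\ge\Gamma_*$ gives the result. We may therefore assume Case 1 or Case 2.

*Step 1: reduction to the mean and the variance.* Appending one point with mean $b+x$ to a design shows that $\nabla_{(s,u)}\rho$ has mean zero for a single observation. The proof of Lemma 3.1 then gives $\nabla\rho=-\eta^{(1)T}(Y-\mu)$ with $\eta(s,u)\in\mathbf R^2$. The matrix $\eta^{(1)T}\mu^{(1)}$ is an expected Hessian, so it is symmetric.

In the coordinates $(s,v,u_2)$, the map $\mu$ does not depend on $u_2$, and $\mu^{(1)}$ has rank two. Symmetry therefore forces $\partial\eta/\partial u_2=0$. For fixed $(s,v)$ the possible values of $u_2$ form an interval, so $\eta$ is a function of $(s,v)$ alone.

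Define the continuous symmetric matrix $G(s,v)=D^T(\partial\eta/\partial\mu)D$. Along any curve, in the notation (4.1),

$$\rho'=-e^TGz,\qquad\eta_1'=a^TGz.\tag{4.8}$$

For a symmetric design, $H_{xu}=0$ and $H_{xx}=\int z^TGz\,d\omega>0$. Suppose that the conclusion is false. Then, for all $u$ and all symmetric designs,

$$\int z^TG\Sigma Gz\,d\omega\ \int z^TQz\,d\omega\ \le\ R\left(\int z^TGz\,d\omega\right)^2.\tag{4.9}$$

By continuity, (4.9) holds for all finite measures $\omega$ with compact support, and also for $u_2=0$.

*Step 2: the first column $G_{\cdot1}$ is bounded on $\{v\ge1\}$.* Put $M=12R/\lambda_-$. On a curve $v=u_1+u_2s^2$ with $0\le u_2\le1$, we have $\sigma z=(1,t)^T$ with $|t|\le\sqrt{2u_2}$. Let $\psi(s)=|G\sigma z|$.

Apply (4.9) with mass $\sigma(s)^2/M$ at $s$ and mass $\sigma(r)^2$ at $r$. Since $Q$ is diagonal and $Q_{11}=1$, this gives

$$\lambda_-\psi(s)^2/M\le3R\,(\psi(s)/M+\psi(r))^2.$$

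If $\psi(s)>M\psi(r)$, the right side would be smaller than the left. Hence

$$\psi(s)\le M\psi(r)\qquad\text{for all }s,r.\tag{4.10}$$

A single mass in (4.9), with $u_2=0$, gives $|G_{\cdot1}|\le M|G_{11}|$ everywhere. By symmetry of $G$, also $|G_{12}|\le M|G_{11}|$.

On the parabola $v=1+s^2/(8M^2)$ we have $|t|\le1/(2M)$, so

$$|G_{11}|\le\psi(s)+|t|\,|G_{12}|\le M\psi(0)+|G_{11}|/2.$$

Thus $G_{\cdot1}$ is bounded on this parabola. The parabola meets every horizontal line with $v\ge1$. Applying (4.10) with $u_2=0$ extends the bound along these lines.

*Step 3: a contradiction.* Let $\nu=(1+K)/2$ in Case 1 and $\nu=K/2$ in Case 2. Take $u_1=1$ and $u_2=(\nu-1)/(K-\nu)$, which are the values used after (2.2). On this parabola, parametrized by $s$, we have $a=(z_1,-z_2/u_2)^T$, and hence

$$z=(1-1/\nu)\,a+\Sigma z/\nu.\tag{4.11}$$

By (4.8), the integral $\int_{-L}^La^TGz\,ds$ is the change in $\eta_1$ between the ends of the arc. It can therefore be computed along the horizontal chord. There $|a|$ and $1/\sigma$ are $O(1/L)$ and $G_{\cdot1}$ is bounded, so the integral is $O(1/L)$.

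Let $I_L=\int_{-L}^Lz^TGz\,ds$, which is positive and increases with $L$. By (4.11), the Cauchy–Schwarz inequality and (4.9),

$$I_L\le O(1/L)+\left(\frac{R\int_{-L}^Lz^T\Sigma z\,ds}{\nu^2\int_{-L}^Lz^TQz\,ds}\right)^{1/2}I_L.$$

Since $\nu=(1+Ku_2)/(1+u_2)$, the quantity in parentheses tends to $R$ divided by (2.2). This limit is $R/R_*$ in Case 1 and $R/R_G$ in Case 2, so it is less than one. Hence $I_L\to0$, a contradiction. $\square$

## 5. Conclusion

The objective of Bell and Schumitzky comes from the normal likelihood. Nevertheless, at every error law in Assumption 1.1, no valid additive objective improves its worst-case efficiency relative to the semiparametric bound. To do better in the worst case one must leave this class, for instance by using a preliminary estimate, a criterion that is not a sum over the observations, or equations that are not a gradient.

Three questions remain. For skewed errors, we have shown only that the minimax factor relative to GLS lies between $R_G$ and $R_*$. Theorem 4.2 places no bound on the range of the variances or on the derivatives of the model functions, and the best factor under such bounds is unknown. Finally, we have not treated the vector-valued measurements mentioned at the end of [1].

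## References

[1] B. M. BELL AND A. SCHUMITZKY, *A generalization of the Gauss-Newton method that solves extended least squares problems*, manuscript.

[2] R. J. CARROLL AND D. RUPPERT, *Transformation and Weighting in Regression*, Chapman and Hall, New York, 1988.

[3] G. CHAMBERLAIN, *Asymptotic efficiency in estimation with conditional moment restrictions*, J. Econometrics, 34 (1987), pp. 305–334.

[4] M. CROWDER, *On linear and quadratic estimating functions*, Biometrika, 74 (1987), pp. 591–597.

[5] M. DAVIDIAN AND D. M. GILTINAN, *Nonlinear Models for Repeated Measurement Data*, Chapman and Hall, New York, 1995.

[6] T. DIMITRIADIS, T. FISSLER, AND J. ZIEGEL, *The efficiency gap*, arXiv:2010.14146.

[7] T. DIMITRIADIS, T. FISSLER, AND J. ZIEGEL, *Characterizing M-estimators*, arXiv:2208.08108.

[8] C. GOURIEROUX, A. MONFORT, AND A. TROGNON, *Pseudo maximum likelihood methods: Theory*, Econometrica, 52 (1984), pp. 681–700.

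[9] A. HOLLY, A. MONFORT, AND M. ROCKINGER, *Fourth order pseudo maximum likelihood methods*, J. Econometrics, 162 (2011), pp. 278–293.

[10] B. LI AND P. MCCULLAGH, *Potential functions and conservative estimating functions*, Ann. Statist., 22 (1994), pp. 340–356.

[11] K. H. OSBAND, *Providing Incentives for Better Cost Forecasting*, Ph.D. thesis, University of California, Berkeley, 1985.

[12] L. WANG AND A. LEBLANC, *Second-order nonlinear least squares estimation*, Ann. Inst. Statist. Math., 60 (2008), pp. 883–900.

[13] G. S. WATSON, *Serial correlation in regression analysis. I*, Biometrika, 42 (1955), pp. 327–341.
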